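\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rE}{\mathcal{E}}
\newcommand{\bE}{\bar{\mathcal{E}}}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\conx}{\mathbb{X}}
\newcommand{\cony}{\mathbb{Y}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textit{#1}}}
\DeclareMathOperator{\law}{Law}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{arg\,min}
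\allowdisplaybreaks

\begin{document}
\title{A sharp temperature threshold for a consensus-based algorithm for min-max problems with non-unique best responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} The consensus-based min-max algorithm of \cite{BHQ} is known to converge in mean-field law when the maximizing player has a unique best response that is Lipschitz continuous. Its authors suggested that this assumption might be unnecessary. We determine what the algorithm computes without it, for generic costs and on arbitrary finite time horizons. When the inverse temperatures tend to infinity with $(\log\beta)/\alpha\to\kappa$, the swarm minimizes an explicit effective cost, in which the maximizer may be forced to play an average of $k+1$ best responses at the price $k\kappa$. This yields a sharp threshold $\kappa_c$. Above it the algorithm finds the global min-max solution. Below it the swarm is attracted to points where several best responses tie, and for $\alpha=\beta$ it fails on an open set of smooth costs. The results hold for the mean-field dynamics and for the particle system with $N\geq\beta^{d_1+\theta}$, for any $\theta>0$. We also give a modification that needs no additional cost evaluations and converges as $\alpha,\beta,N\to\infty$ at arbitrary relative speeds.

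\section{Introduction}

In a sequential min-max problem one player commits to a decision, and a second player then chooses the most damaging reply. Given a cost $\rE:\RR^{d_1}\times\RR^{d_2}\to\RR$, the task is
\begin{align}\label{eq:minmax}
\min_{x\in\RR^{d_1}}\max_{y\in\RR^{d_2}}\rE(x,y).\tag{Min-Max}
\end{align}
We denote the upper envelope, the set of best responses and the \emph{tie set} by
\begin{align*}
\bE(x):=\sup_y\rE(x,y),\qquad M(x):=\{y:\rE(x,y)=\bE(x)\},\qquad \Sigma:=\{x:|M(x)|\geq2\}.
\end{align*}
A global solution is a pair $(x^\ast,y^\ast)$ with $x^\ast\in\argmin\bE$ and $y^\ast\in M(x^\ast)$. If $\rE$ is not concave in $y$, ties are to be expected: they occur whenever one local maximum overtakes another as $x$ varies. In Chebyshev approximation, for instance, the solution itself is a tie point.

Consensus-based optimization (CBO) \cite{PTTM,CCTT} is a derivative-free method in which noisy particles drift towards a Gibbs-weighted average of their positions. It has been adapted to saddle points \cite{HQR} and to bi-level problems \cite{HHKK,CB2O,Chao}. Borghi, Huang and Qiu \cite{BHQ} designed the following version for \eqref{eq:minmax}. For probability measures $\mu$ on $\RR^{d_1}$ and $\nu$ on $\RR^{d_2}$, put
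\begin{align}\label{eq:consensus}
\cony_\beta(\nu,x):=\frac{\int y\,e^{\beta\rE(x,y)}\diff\nu(y)}{\int e^{\beta\rE(x,y)}\diff\nu(y)},\qquad
\diff\gamma[\mu,\nu](x):=\frac{e^{-\alpha\rE(x,\cony_\beta(\nu,x))}\diff\mu(x)}{\int e^{-\alpha\rE(z,\cony_\beta(\nu,z))}\diff\mu(z)},
\end{align}
and let $\conx_{\alpha,\beta}(\mu,\nu)$ be the mean of $\gamma[\mu,\nu]$. For $i=1,\dots,N$ the particles solve
\begin{align}\label{eq:cbo}
\begin{cases}
\diff X^i_t=-\lambda(X^i_t-m_t)\diff t+\sigma D(X^i_t-m_t)\diff B^{X,i}_t,\\
\diff Y^i_t=-\lambda\big(Y^i_t-\cony_\beta(\rho^Y_t,X^i_t)\big)\diff t+\sigma D\big(Y^i_t-\cony_\beta(\rho^Y_t,X^i_t)\big)\diff B^{Y,i}_t.
\end{cases}\tag{CBO}
\end{align}
Here $\rho^X_t$ and $\rho^Y_t$ are the empirical measures of the two populations, and $m_t:=\conx_{\alpha,\beta}(\rho^X_t,\rho^Y_t)$ is the mean of the weighted swarm $\gamma_t:=\gamma[\rho^X_t,\rho^Y_t]$. The constants $\lambda,\sigma$ are positive, the Brownian motions are independent, and the initial data are i.i.d.\ with a law $\bar\rho^X_0\otimes\bar\rho^Y_0$. The noise is anisotropic, $D(z)=\mathrm{diag}(z)$, or isotropic, $D(z)=|z|\,\mathrm{id}$. The mean-field dynamics is the same system for a single pair, with
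\begin{align}\label{eq:mf}
\rho^X_t=\law(X^1_t),\qquad\rho^Y_t=\law(Y^1_t).\tag{MF CBO}
\end{align}
We refer to it as the case $N=\infty$.

\subsection{Motivation}

It is proved in \cite{BHQ} that, for suitably large $\alpha$ and $\beta$, the error $\EE|X^1_t-x^\ast|^2+\EE|Y^1_t-y^\ast|^2$ of \eqref{eq:mf} decays exponentially until it reaches a prescribed accuracy. Huang and Warnett \cite{HW} established the well-posedness of both models and a quantitative mean-field limit at fixed $\alpha,\beta$, building on \cite{GHV}. Uniform-in-time mean-field limits are known, under small-noise conditions, for single-level CBO \cite{GHKV} and for a saddle point algorithm \cite{BDEZ}.

The convergence theorem of \cite{BHQ} assumes that $M(x)=\{\bar y(x)\}$ for \emph{every} $x$, with $\bar y$ Lipschitz. This excludes all costs for which the best response switches between two local maxima. In \cite[Remark 3.1]{BHQ} the authors report that their experiments point to the possibility of relaxing or removing this assumption. The purpose of this paper is to settle that question.

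The obstruction is that $\rE$ is evaluated at an \emph{average} of good responses. Near a point where $k+1$ responses tie, this average can fall into the valley between them. The cost seen by the minimizer then has a spurious well of fixed depth and of volume about $\beta^{-k}$. The well disappears almost everywhere as $\beta\to\infty$, but the weight $e^{-\alpha\rE}$ amplifies it exponentially in $\alpha$. Averaging between several optimizers is a familiar issue in single-level CBO \cite{BRW,FS}, where it is caused by non-uniqueness of the solution. Here it occurs for problems with a unique solution, and it survives perturbations of the cost.

To make this picture rigorous for \eqref{eq:cbo}, we have to count particles in random, moving layers of width $1/\beta$. The estimate of \cite{HW} cannot do this with polynomially many particles, since its Gr\"onwall rate is exponential in $\alpha$ and $\beta$. We prove instead that the swarm stays equidistributed almost down to the scale $N^{-1/d_1}$, for \emph{every} bounded adapted motion of the consensus point (Lemma \ref{lem:equi}). We combine this with a Laplace principle that resolves the layers (Lemma \ref{lem:laplace}).

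\subsection{Main Results}

We write $B(z,r)$ for a closed Euclidean ball, $B_r:=B(0,r)$, and $|S|$ for the cardinality of a set $S$. We put
\begin{align*}
\rE^\ast:=\inf\bE,\qquad M_\delta(x):=\{y:\rE(x,y)\geq\bE(x)-\delta\}.
\end{align*}
All limits are taken along a sequence of parameters $(\alpha_n,\beta_n,N_n)$, whose index we usually omit. The cost, the initial laws, $\lambda$ and $\sigma$ are fixed. We use the following assumptions, for some $R,L,\delta_0>0$.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The cost $\rE$ is bounded and $L$-Lipschitz.
\item\label{A2} We have $M_{\delta_0}(x)\subseteq B_R$ for all $x$, and $\bE(x)\geq\rE^\ast+\delta_0$ for $|x|\geq R$.
\item\label{A3} We have $\rE(x,y)\geq\rE^\ast+\delta_0$ for $|x|\geq R$ and $y\in\conv M_{\delta_0}(x)$.
\item\label{A4} The gradient $\nabla_x\rE$ exists and is continuous. For every $x$, the family $(\nabla_x\rE(x,y))_{y\in M(x)}$ is affinely independent.
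\item\label{A5} The initial laws have finite fourth moments. The support of $\bar\rho^Y_0$ contains $B_R$, and $\bar\rho_0^X$ has a bounded density that is bounded away from zero on $B_{R+2}$.
\end{enumerate}
Assumptions \ref{A2} and \ref{A3} play the role of the far-field conditions in \cite{BHQ}. Assumption \ref{A4} says that competing maxima cross transversally. It allows up to $d_1+1$ best responses, and it holds for generic $C^2$ costs by Lemma \ref{lem:generic}. Under \ref{A1} and \ref{A5}, both \eqref{eq:cbo} and \eqref{eq:mf} have unique continuous strong solutions, with square-integrable suprema on bounded time intervals \cite[Theorems 1.1 and 1.2, Section 2.2]{HW}.

For $\kappa\in[0,\infty]$ we define the \emph{effective cost}
\begin{align}\label{eq:effective}
\rE_\kappa(x):=\min_{\emptyset\neq S\subseteq M(x)}\Big\{\min_{y\in\conv S}\rE(x,y)+\kappa\,(|S|-1)\Big\},
\end{align}
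with $\infty\cdot0=0$, so that $\rE_\infty=\bE$. The effective cost differs from $\bE$ only on $\Sigma$, which is a Lebesgue null set. For $x\notin\Sigma$ we let $\bar y(x)$ be the unique best response, and we put $\bar y=0$ on $\Sigma$.

\begin{theorem}[Low-temperature limit]\label{thm:limit}
Let \ref{A1}--\ref{A5} hold, let $\theta>0$, and suppose that
\begin{align}\label{eq:regime}
\alpha,\beta\to\infty,\qquad\frac{\log\beta}{\alpha}\to\kappa\in[0,\infty],\qquad\beta^{d_1+\theta}\leq N\leq\infty.
\end{align}
Then, for every $T>0$,
\begin{align}\label{eq:conc}
\sup_{t\in[0,T]}\int\dist(x,\argmin\rE_\kappa)\diff\gamma_t(x)\to0\qquad\text{in probability}.
\end{align}
Suppose moreover that $\rE_\kappa$ has a unique minimizer $x_\kappa$. For fixed $i$, let $(\hat X^i,\hat Y^i)$ start from $(X^i_0,Y^i_0)$ and solve
\begin{align}\label{eq:hat}
\begin{cases}
\diff\hat X^i_t=-\lambda(\hat X^i_t-x_\kappa)\diff t+\sigma D(\hat X^i_t-x_\kappa)\diff B^{X,i}_t,\\
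\diff\hat Y^i_t=-\lambda\big(\hat Y^i_t-\bar y(\hat X^i_t)\big)\diff t+\sigma D\big(\hat Y^i_t-\bar y(\hat X^i_t)\big)\diff B^{Y,i}_t.
\end{cases}
\end{align}
Then, in probability, and in $L^2$ if $N=\infty$,
\begin{align}\label{eq:paths}
\sup_{t\in[0,T]}\big(|m_t-x_\kappa|+|X^i_t-\hat X^i_t|+|Y^i_t-\hat Y^i_t|\big)+\big|\cony_\beta(\rho^Y_T,X^i_T)-\bar y(\hat X^i_T)\big|\to0.
\end{align}
\end{theorem}

Let $\ell=1$ for anisotropic noise and $\ell=d_1$ for isotropic noise. It\^o's formula gives
\begin{align}\label{eq:decay}
\EE|\hat X^i_t-x_\kappa|^2=e^{-(2\lambda-\ell\sigma^2)t}\,\EE|X^i_0-x_\kappa|^2.
\end{align}
Thus, under the usual condition $2\lambda>\ell\sigma^2$, the output of the algorithm is $x_\kappa$. Whether it is correct is governed by
\begin{align*}
\kappa_c:=\sup\left\{\frac{(\rE^\ast-\rE(x,y))_+}{|S|-1}\;:\;x\in\Sigma,\ S\subseteq M(x),\ |S|\geq2,\ y\in\conv S\right\},
\end{align*}
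where $\sup\emptyset=0$. Note that $\kappa_c\leq\sup\rE-\inf\rE$.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let \ref{A1}--\ref{A5} hold, and let $\bE$ have a unique minimizer $x^\ast$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\alpha\to\infty$ and
\begin{align}\label{eq:super}
\liminf\frac{\log\beta}{\alpha}>\kappa_c,\qquad\liminf\frac{\log N}{\alpha}>d_1\kappa_c,
\end{align}
where $N=\infty$ is allowed. Then \eqref{eq:paths} holds with $x^\ast$ in place of $x_\kappa$, whether or not $x^\ast\in\Sigma$. If $2\lambda>\ell\sigma^2$, then for every $r>0$,
\begin{align*}
\lim_{T\to\infty}\limsup_{n\to\infty}\PP\Big(|X^i_T-x^\ast|+\dist\big(\cony_\beta(\rho^Y_T,X^i_T),M(x^\ast)\big)>r\Big)=0.
\end{align*}
\item Suppose that \eqref{eq:regime} holds with $\kappa<\kappa_c$. Then the set $\argmin\rE_\kappa$ in \eqref{eq:conc} is contained in $\Sigma$. If $x^\ast\notin\Sigma$, there is $r>0$ such that $\sup_{t\leq T}\gamma_t(B(x^\ast,r))\to0$ in probability, for every $T$.
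\end{enumerate}
\end{theorem}

For generic costs, the best-response assumption of \cite{BHQ} can therefore be removed, but in general only by taking $\beta$ exponentially large in $\alpha$. The choice $\beta=\alpha$, or any choice of $\beta$ that is polynomial in $\alpha$, corresponds to $\kappa=0$.

\begin{corollary}[Robust failure]\label{cor:example}
Let $d_1=d_2=1$, let the initial laws be standard Gaussian, and let
\begin{align}\label{eq:example}
\rE(x,y)=(1-\tanh x)^2+s(y)\tanh x+s(y)^2,\qquad s(y):=\frac{2y}{1+y^2}.
\end{align}
Then \ref{A1}--\ref{A5} hold. The unique solution of \eqref{eq:minmax} is $(\frac12\log3,1)$, and it is a global saddle point. We have $\kappa_c=\frac34$, and $x_\kappa=0$ for every $\kappa<\frac34$, although $\bE$ is strictly decreasing near $0$. In particular, the mean-field dynamics with $\beta=\alpha$ satisfies
\begin{align*}
\liminf_{\alpha\to\infty}\ \inf_{t\in[0,T]}\EE|X^1_t-x^\ast|^2\geq\tfrac14(\log3)^2\qquad\text{for all }T,\lambda,\sigma>0.
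\end{align*}
Every cost sufficiently close to \eqref{eq:example} in $C^2_b$ also satisfies the assumptions, and its effective cost $\rE_0$ has a unique minimizer, which does not minimize $\bE$.
\end{corollary}

The defect can be repaired. The denominator of $\cony_\beta$ already provides the classical log-sum-exp approximation of a maximum (see, e.g., \cite{Nes}),
\begin{align*}
F_\beta(\nu,x):=\frac1\beta\log\int e^{\beta\rE(x,y)}\diff\nu(y).
\end{align*}

\begin{theorem}[Convergence of a modified algorithm]\label{thm:repair}
Replace $\rE(x,\cony_\beta(\nu,x))$ by $F_\beta(\nu,x)$ in the definition \eqref{eq:consensus} of $\gamma$. Assume only \ref{A1}, \ref{A2} and \ref{A5}, and let $\bE$ have a unique minimizer $x^\ast$. Let $Y^{\mathrm{best}}_t$ maximize $\rE(m_t,\cdot)$ among $Y^1_t,\dots,Y^N_t$. If $\alpha,\beta,N\to\infty$ at arbitrary relative speeds, with $N$ finite, then for every $T>0$,
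\begin{align*}
\sup_{t\in[0,T]}\Big(|m_t-x^\ast|+\dist\big(Y^{\mathrm{best}}_t,M(x^\ast)\big)+|X^i_t-\hat X^i_t|\Big)\to0\qquad\text{in probability},
\end{align*}
where $\hat X^i$ solves the first equation of \eqref{eq:hat} with $x^\ast$ in place of $x_\kappa$.
\end{theorem}

\begin{remark}
As in \cite{FKR,BHQ,HW}, the time horizon is fixed before the parameters tend to infinity. We make no claim about $t\to\infty$ at fixed parameters. We also do not describe the original algorithm for swarms smaller than those in \eqref{eq:regime} and \eqref{eq:super}. Some lower bound on $N$ is necessary in Theorem \ref{thm:limit}; see Remark \ref{rem:N}.
\end{remark}

\subsection{Paper structure}

Section \ref{sec:lemmas} contains the equidistribution estimate and the Laplace principle. Theorem \ref{thm:limit} is proved in Section \ref{sec:limit}, Theorem \ref{thm:threshold} and Corollary \ref{cor:example} in Section \ref{sec:threshold}, and Theorem \ref{thm:repair} in Section \ref{sec:repair}. The appendix shows that \ref{A4} is generic.

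\section{Necessary Lemmas}\label{sec:lemmas}

We fix $T>0$. The positive constants $c$ and $C$ may change from line to line. They never depend on $\alpha$, $\beta$, $N$ or the scale $\ve$ used below.

\subsection{Equidistribution under an arbitrary consensus point}

In this subsection we consider processes in $\RR^d$ of the form
\begin{align}\label{eq:Z}
\diff Z^i_t=-\lambda(Z^i_t-m^i_t)\diff t+\sigma D(Z^i_t-m^i_t)\diff B^i_t,\qquad|m^i_t|\leq R+1.
\end{align}
The $B^i$ are independent Brownian motions in a common filtration, the targets $m^i$ are progressively measurable, and the $Z^i_0$ are i.i.d.\ with law $\bar\rho_0$. We let $\rho_t$ be the empirical measure if $N<\infty$, and the law of $Z^1_t$ if $N=\infty$.

To treat both noises at once, we split $x\in\RR^d$ into $J$ blocks $x_j\in\RR^\ell$. Here $(J,\ell)=(d,1)$ in the anisotropic case and $(J,\ell)=(1,d)$ in the isotropic case. For a target $m$, the generator is
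\begin{align}\label{eq:generator}
\sum_{j=1}^J\Big(\frac{\sigma^2}{2}|x_j-m_j|^2\Delta_j-\lambda(x_j-m_j)\cdot\nabla_j\Big).
\end{align}
We begin with a version of the standard exponential martingale inequality.

\begin{lemma}[Concentration]\label{lem:mart}
Let $N<\infty$, $H,u>0$ and $Q\geq1$. Let $U^1,\dots,U^N$ take values in $[0,H]$, have i.i.d.\ initial values, and satisfy $\diff U^i_t=a^i_t\diff t+h^i_t\cdot\diff B^i_t$. Suppose that $|h^i_t|^2\leq Hq_tU^i_t$ for a progressively measurable $q\geq0$ with $\int_0^Tq_t\diff t\leq Q$. Put $\bar U:=\frac1N\sum_iU^i$.
\begin{enumerate}[label=(\roman*)]
\item If all $a^i\geq0$ and $\EE U^1_0\geq u$, then $\PP(\inf_{t\leq T}\bar U_t\leq u/8)\leq e^{-uN/(4HQ)}$.
\item If all $a^i\leq0$ and $\EE U^1_0\leq u$, then $\PP(\sup_{t\leq T}\bar U_t\geq6u)\leq e^{-2uN/(HQ)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), define $1/\vartheta_t:=HQ-\frac H2\int_0^tq$, so that $\vartheta'=\frac12Hq\vartheta^2$ and $\vartheta_t\leq2\vartheta_0$. By It\^o's formula, $\exp(-\vartheta_tN\bar U_t)$ is a supermartingale. Its initial expectation is at most $e^{-\vartheta_0Nu/2}$, because $e^{-z}\leq1-z/2$ on $[0,1]$. On the event in (i) it reaches $e^{-\vartheta_0Nu/4}$, and the maximal inequality gives the claim.

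For (ii), define $1/\vartheta_t:=HQ+\frac H2\int_0^tq$, so that $\vartheta_t\geq\frac23\vartheta_0$. Now $\exp(\vartheta_tN\bar U_t)$ is a supermartingale. Its initial expectation is at most $e^{2\vartheta_0Nu}$, because $e^z\leq1+2z$ on $[0,1]$. On the event in (ii) it reaches $e^{4\vartheta_0Nu}$.
\end{proof}

The next lemma is a finite-particle form of the mass estimate of Fornasier, Klock and Riedl \cite{FKR}, and it uses their idea of testing against a bump function.

\begin{lemma}[Mass of fixed balls]\label{lem:macro}
Let $\mathcal K$ be a compact subset of the support of $\bar\rho_0$, and let $r>0$. There is $c>0$, independent of the targets, such that with probability at least $1-c^{-1}e^{-cN}$ we have $\rho_t(B(a,r))\geq c$ for all $a\in\mathcal K$ and $t\leq T$.
\end{lemma}

\begin{proof}
By compactness, after halving $r$, it suffices to treat one point $a$. Put $\chi(z):=(1-|z|^2)_+$ on $\RR^\ell$, $r':=r/\sqrt J$, and $\phi(x):=\prod_j\chi^3((x_j-a_j)/r')$. We have $\Delta\chi^3=24\chi-(24+6\ell)\chi^2$ and $|\nabla\chi^3|\leq6\chi^2$. The quantity $s:=|x_j-m_j|/r'$ is bounded on the support of $\phi$. Hence the $j$th term of \eqref{eq:generator}, applied to the $j$th factor of $\phi$, is at least
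\begin{align*}
12\sigma^2s^2\chi-Cs\chi^2\geq-C\chi^3.
\end{align*}
Thus $U^i_t:=e^{Ct}\phi(Z^i_t)$ has nonnegative drift for large $C$, and $\EE U^i_0>0$. Since $|\nabla\phi|^2\leq C\phi$, Lemma \ref{lem:mart}(i) applies with constant $H$ and $Q$. If $N=\infty$, we use $\EE U^1_t\geq\EE U^1_0$ instead. We conclude because $\phi\leq\mathbf 1_{B(a,r)}$.
\end{proof}

For small balls we need the exact exponent $d$. For martingales with a general adapted diffusion coefficient this exponent is wrong, even under uniform ellipticity; see \cite{AZ}, where self-similar solutions of nonlinear parabolic equations describe the correct behavior. What helps here is that all particles near a point $a$ have almost the same diffusion coefficient if their target is the same. We therefore use approximate backward heat kernels, driven by a common random clock. The clock is paused while the target is close to $a$.

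\begin{lemma}[Barriers]\label{lem:barrier}
For $p,K>0$ and $b\in\RR^\ell$, put $g:=(|b|^2-K)_+$ and
\begin{align*}
\mathcal A^p_b\vp(z):=\frac{\sigma^2}{2}\Big(g\,(p\vp+z\cdot\nabla\vp)+|z+b|^2\Delta\vp\Big)-\lambda(z+b)\cdot\nabla\vp.
\end{align*}
For every $\eta\in(0,1)$ there are constants $K,C>0$ and bounded, integrable, nonnegative functions $\vp_\pm\in C^2(\RR^\ell)$ such that, for all $b$,
\begin{align*}
\mathcal A^{\ell+\eta}_b\vp_-\geq-C\vp_-,\qquad\mathcal A^{\ell-\eta}_b\vp_+\leq C\vp_+,\qquad(1+|z|^2)|\nabla\vp_\pm|^2\leq C\vp_\pm.
\end{align*}
The function $\vp_+$ is positive everywhere. The function $\vp_-$ is compactly supported and positive on $B_1$.
\end{lemma}

\begin{proof}
Write $P_p:=p+z\cdot\nabla+\Delta$ and $G(z):=e^{-|z|^2/2}$. A direct computation gives $P_\ell(Gf)=G\,(\Delta f-z\cdot\nabla f)$.

\step{Step 1: The lower barrier.} Let $r_0^2:=24\ell/\eta$, $K:=4r_0^2$, $\chi:=(1-|z|^2/r_0^2)_+$ and $\vp_-:=G\chi^3$. It suffices to consider $|z|\leq r_0$. There,
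\begin{align*}
P_{\ell+\eta}\vp_-=G\Big(\eta\chi^3+\frac{6\chi^2(|z|^2-\ell)}{r_0^2}+\frac{24\chi(1-\chi)}{r_0^2}\Big).
\end{align*}
The middle term is negative only if $|z|^2<\ell$. In that case $\chi\geq\frac12$, and the term is at least $-\frac\eta2\chi^3$. It follows that $P_{\ell+\eta}\vp_-\geq c\chi$.

Put $s:=|z+b|$. We claim that $|g-s^2|\leq9r_0s$. If $|b|\leq2r_0$, then $g=0$ and $s\leq3r_0$. Otherwise $s\geq|b|/2\geq r_0$, and $|g-s^2|\leq5r_0^2+2r_0|b|\leq9r_0s$. Since $\vp_-+|\nabla\vp_-|\leq C\chi^2$, we obtain, with $p=\ell+\eta$,
\begin{align*}
\mathcal A^p_b\vp_-&=\frac{\sigma^2}{2}\Big(s^2P_p\vp_-+(g-s^2)(p\vp_-+z\cdot\nabla\vp_-)\Big)-\lambda(z+b)\cdot\nabla\vp_-\\
&\geq cs^2\chi-Cs\chi^2\geq-C\chi^3\geq-C\vp_-.
\end{align*}
Moreover, $|\nabla\vp_-|^2\leq C\chi^4\leq C\vp_-$.

\step{Step 2: The upper barrier.} Let $p=\ell-\eta$ and $\psi:=(1+|z|^2)^{-(\ell+1)/2}$. As $|z|\to\infty$ we have $P_p\psi/\psi\to-1-\eta$. Hence $P_p\psi\leq-\psi+C_1G$ everywhere, for some $C_1>0$. Since $P_pG=-\eta G$, the function $\vp_+:=G+\frac{\eta}{2C_1}\psi$ satisfies $P_p\vp_+\leq-\frac\eta2\vp_+$. It also satisfies
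\begin{align*}
(1+|z|)|\nabla\vp_+|+(1+|z|)^2|\Delta\vp_+|\leq C\vp_+,
\end{align*}
which implies the gradient bound. Using $|g-|b|^2|\leq K$ and expanding $|z+b|^2$, we find
\begin{align*}
\mathcal A^p_b\vp_+\leq\frac{\sigma^2}{2}|b|^2P_p\vp_++C(1+|b|)\vp_+\leq\Big(-\frac{\sigma^2\eta}{4}|b|^2+C(1+|b|)\Big)\vp_+.
\end{align*}
The last bracket is bounded above uniformly in $b$.
\end{proof}

\begin{lemma}[Equidistribution]\label{lem:equi}
Suppose that all targets in \eqref{eq:Z} equal one process $m$, which is deterministic if $N=\infty$. Let $\bar\rho_0$ have a bounded density that is bounded away from zero on $B_{R+2}$. For every $\eta\in(0,1)$ there is $C>0$, independent of $m$, with the following property. For every $\ve\in(0,\frac12)$,
\begin{align*}
C^{-1}\ve^{d+\eta}\leq\rho_t(B(a,\ve))\leq C\ve^{d-\eta}\qquad\text{for all }a\in B_{R+1}\text{ and }t\leq T,
\end{align*}
outside an event of probability at most
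\begin{align}\label{eq:fail}
C\ve^{-3d}\exp\Big(-\frac{N\ve^{d+\eta}}{C\log(1/\ve)}\Big).
\end{align}
\end{lemma}

\begin{proof}
Take $K$ and $\vp_\pm$ from Lemma \ref{lem:barrier}, with $\eta/J$ in place of $\eta$. Put $p_\pm:=\ell\mp\eta/J$ and $V:=3+\sigma^2T(2R+2)^2$.

\step{Step 1: The clocks.} Fix $a\in B_{R+1}$ and $w\in[\ve^2,V]^J$. Let $v_j$ solve the Lipschitz differential equation
\begin{align*}
v_j'=-\sigma^2\big(|a_j-m_{t,j}|^2-Kv_j\big)_+,\qquad v_j(0)=w_j.
\end{align*}
The $v_j$ are adapted and nonincreasing. Let $\tau$ be the first time at which one of them equals $\ve^2$. Up to time $\tau$, put
\begin{align*}
b_j:=\frac{a_j-m_{t,j}}{\sqrt{v_j}},\qquad z^i_j:=\frac{Z^i_{t,j}-a_j}{\sqrt{v_j}}.
\end{align*}
Then $(\log v_j)'=-\sigma^2(|b_j|^2-K)_+$. Therefore, on every path,
\begin{align}\label{eq:budget}
\int_0^{\tau\wedge T}|b_j|^2\diff t\leq KT+\sigma^{-2}\log(V/\ve^2)\leq C\log(1/\ve).
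\end{align}

\step{Step 2: The test processes.} Define
\begin{align*}
U^{i,\pm}_t:=e^{\mp C_2t}\prod_{j=1}^Jv_j^{-p_\pm/2}\vp_\pm(z^i_j),
\end{align*}
stopped at $\tau$. By It\^o's formula, the drift of the $j$th factor is $v_j^{-p_\pm/2}\mathcal A^{p_\pm}_{b_j}\vp_\pm(z^i_j)$. Different factors have zero covariation. For $C_2$ large, Lemma \ref{lem:barrier} thus shows that $U^{i,-}$ has nonnegative drift and $U^{i,+}$ has nonpositive drift. On $[0,T]$ both processes are bounded by $H:=C\ve^{-d-\eta}$.

The quadratic variation of the $j$th factor grows at the rate
\begin{align*}
\sigma^2v_j^{-p_\pm}|z^i_j+b_j|^2|\nabla\vp_\pm(z^i_j)|^2\leq C(1+|b_j|^2)\,v_j^{-p_\pm}\vp_\pm(z^i_j).
\end{align*}
Hence the hypothesis on $h^i$ in Lemma \ref{lem:mart} holds with $q_t=C(1+\sum_j|b_j|^2)\mathbf 1_{t<\tau}$. By \eqref{eq:budget} we may take $Q=C\log(1/\ve)$. The bounds on the initial density, together with $p_+<\ell<p_-$ and $w_j\leq V$, give
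\begin{align*}
\EE U^{i,+}_0\leq C\prod_jw_j^{(\ell-p_+)/2}\leq C,\qquad
\EE U^{i,-}_0\geq c\prod_jw_j^{-p_-/2}\min\{w_j,1/J\}^{\ell/2}\geq c.
\end{align*}
By Lemma \ref{lem:mart}, outside an event of probability at most $2\exp(-cN\ve^{d+\eta}/\log(1/\ve))$,
\begin{align}\label{eq:Ubounds}
\bar U^-_t\geq c\quad\text{and}\quad\bar U^+_t\leq C\qquad\text{for all }t\leq T.
\end{align}
If $N=\infty$, the clocks are deterministic and \eqref{eq:Ubounds} holds for $\bar U^\pm_t:=\EE U^{1,\pm}_t$.

Suppose that \eqref{eq:Ubounds} holds, and that $t\leq T$ is a time with
\begin{align}\label{eq:hit}
v_j(t)\in[2\ve^2,3\ve^2]\qquad\text{for all }j.
\end{align}
Then $t<\tau$. Since $\vp_-$ is bounded with compact support and $\vp_+$ is positive, there is a constant $C_3$ such that
\begin{align}\label{eq:balls}
\rho_t(B(a,C_3\ve))\geq c\ve^{d+\eta},\qquad\rho_t(B(a,(C_3+2)\ve))\leq C\ve^{d-\eta}.
\end{align}

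\step{Step 3: The union bound.} Fix a path of $m$ and a time $t\leq T$. The map $w_j\mapsto v_j(t)$ is Lipschitz with constant $e^{\sigma^2KT}$. Its value is at most $\ve^2$ at $w_j=\ve^2$, and at least $3$ at $w_j=V$. Choose a deterministic uniform grid in $[\ve^2,V]$ that includes the endpoints, has mesh at most $\ve^2e^{-\sigma^2KT}$, and has at most $C\ve^{-2}$ points. For every path and every $t\leq T$, some vector $w$ of grid points then satisfies \eqref{eq:hit}.

We take a union bound over these $C\ve^{-2J}$ vectors, and over $a$ in an $\ve$-net of $B_{R+1}$ with at most $C\ve^{-d}$ points. Outside an event of probability at most \eqref{eq:fail}, the bounds \eqref{eq:balls} hold for all $t\leq T$ and all points of the net. They give the claim for all balls of radius $(C_3+1)\ve$ centered in $B_{R+1}$. It remains to replace $\ve$ by $\ve/(C_3+1)$.
\end{proof}

\subsection{The effective cost and the inner consensus}

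Under \ref{A1} and \ref{A2}, the sets $M_\delta(x)$ with $\delta\leq\delta_0$ are compact, and
\begin{align}\label{eq:usc}
M_\delta(x)\downarrow M(x)\neq\emptyset\ \text{ as }\delta\downarrow0,\qquad M_\delta(x)\subseteq M_{\delta+2L|x-x'|}(x').
\end{align}

\begin{lemma}[Properties of $\rE_\kappa$]\label{lem:eff}
Let \ref{A1}--\ref{A4} hold. Then $\Sigma$ is a null set, $\rE_\kappa$ is lower semicontinuous, and $\argmin\rE_\kappa$ is a nonempty compact subset of $B_R$. If $\kappa>\kappa_c$, then $\min\rE_\kappa=\rE^\ast$ and $\argmin\rE_\kappa=\argmin\bE$. If $\kappa<\kappa_c$, then $\argmin\rE_\kappa\subseteq\Sigma$.
\end{lemma}

\begin{proof}
The envelope $\bE$ is Lipschitz, hence differentiable almost everywhere. At a point of differentiability, $\nabla_x\rE(x,y)=\nabla\bE(x)$ for all $y\in M(x)$. By \ref{A4}, such a point is not in $\Sigma$.

Let $x_n\to x$ and $y_n\in\conv S_n$, with $S_n\subseteq M(x_n)$ of a fixed cardinality. By \eqref{eq:usc}, a subsequence of $y_n$ converges to a point of $\conv S$, for some $S\subseteq M(x)$ with $|S|\leq|S_n|$. This proves lower semicontinuity. We have $\inf\rE_\kappa\leq\rE^\ast$, while $\rE_\kappa(x)\geq\rE^\ast+\delta_0$ for $|x|\geq R$ by \ref{A3}. Thus the set of minimizers is nonempty, compact and contained in $B_R$.

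If $\kappa>\kappa_c$, every term of \eqref{eq:effective} with $|S|\geq2$ exceeds $\rE^\ast$. If $\kappa<\kappa_c$, some such term is smaller than $\rE^\ast$, whereas $\rE_\kappa=\bE\geq\rE^\ast$ outside $\Sigma$. The last two claims follow.
\end{proof}

The rest of this section is deterministic. We let $\alpha,\beta\to\infty$ and consider a sequence of pairs of probability measures $(\mu_n,\nu_n)$, together with scales $\ve=\ve_n\to0$. We use the following conditions.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} We have $\int|x|\diff\mu_n\leq\alpha$ and $\int|y|\diff\nu_n\leq\beta$.
\item\label{G2} For every $r>0$ there is $c(r)>0$ such that, for large $n$, we have $\mu_n(B(x,r))\geq c(r)$ for all $x\in B_{R+1}$ and $\nu_n(B(y,r))\geq c(r)$ for all $y\in B_R$.
\item\label{G3} For every $\eta>0$ and large $n$, we have $\ve^{d_1+\eta}\leq\mu_n(B(x,\ve))\leq\ve^{d_1-\eta}$ for all $x\in B_{R+1}$.
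\end{enumerate}
Let $\pi_{n,x}$ be the probability measure proportional to $e^{\beta\rE(x,y)}\diff\nu_n(y)$. The next lemma is the usual quantitative Laplace argument, as in \cite{FKR,BHQ}.

\begin{lemma}[Inner consensus]\label{lem:inner}
Let \ref{A1}, \ref{A2}, \ref{G1} and \ref{G2} hold, and let $\delta\in(0,\delta_0]$. Uniformly in $x\in\RR^{d_1}$, we have $F_\beta(\nu_n,x)\to\bE(x)$ and
\begin{align*}
\int_{M_\delta(x)^c}(1+|y|)\diff\pi_{n,x}(y)\to0,\qquad\dist\big(\cony_\beta(\nu_n,x),\conv M_\delta(x)\big)\to0.
\end{align*}
\end{lemma}

\begin{proof}
Integrating over a ball of radius $\delta/(2L)$ around a point of $M(x)$ gives, for large $n$,
\begin{align*}
c\,e^{\beta(\bE(x)-\delta/2)}\leq\int e^{\beta\rE(x,y)}\diff\nu_n(y)\leq e^{\beta\bE(x)},
\end{align*}
with $c$ independent of $x$. Since $\delta$ is arbitrary, $F_\beta(\nu_n,\cdot)\to\bE$ uniformly. The same bound shows that the integral over $M_\delta(x)^c$ is at most $c^{-1}(1+\beta)e^{-\beta\delta/2}$. Finally, the mean of $\pi_{n,x}$ differs from its conditional mean on $M_\delta(x)$ by at most $\int_{M_\delta(x)^c}(R+|y|)\diff\pi_{n,x}$.
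\end{proof}

\subsection{A Laplace principle for the outer consensus}

Put
\begin{align*}
f_n(x):=\rE(x,\cony_\beta(\nu_n,x)),\qquad I_n(W):=\int_We^{-\alpha f_n}\diff\mu_n.
\end{align*}
We assume that the scale $\ve$ satisfies
\begin{align}\label{eq:scale}
\frac1\beta\leq\ve\log\frac1\ve,\qquad\frac1\alpha\log\frac1\ve\to\kappa\in[0,\infty).
\end{align}

\begin{lemma}[Local Laplace principle]\label{lem:laplace}
Let \ref{A1}--\ref{A4}, \ref{G1}--\ref{G3} and \eqref{eq:scale} hold. For every $x_0\in B_R$ and $\zeta>0$ there is a ball $B=B(x_0,r)$, with $r\in(0,1)$, such that for large $n$:
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} $I_n(B)\leq e^{-\alpha(\rE_\kappa(x_0)-\zeta)}$;
\item\label{L2} $I_n(B)\geq e^{-\alpha(\bE(x_0)+\zeta)}$;
\item\label{L3} $I_n(B)\geq e^{-\alpha(\rE_\kappa(x_0)+\zeta)}$, provided that $\beta\ve\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $M(x_0)=\{y_0,\dots,y_k\}$, where $k\leq d_1$. Discarding points of weight zero does not increase the expression in \eqref{eq:effective}. We can therefore choose the labels so that
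\begin{align*}
\rE_\kappa(x_0)=\rE\Big(x_0,\sum_{j=0}^lw^\ast_jy_j\Big)+\kappa l,\qquad w^\ast_j>0,\quad\sum_{j=0}^lw^\ast_j=1,
\end{align*}
for some $0\leq l\leq k$.

\step{Step 1: Coordinates that flatten the layers.} Put $g_j:=\nabla_x\rE(x_0,y_j)$. By \ref{A4}, there is an invertible matrix $A$ with rows $A_j=g_j-g_0$ for $1\leq j\leq k$. Put $\omega:=1/(2\|A^{-1}\|)$ and $\Lambda:=\|A\|+\omega$, with operator norms. Choose $\delta\in(0,\frac1{d_1+1})$ so small that the balls $U_j:=B(y_j,\delta)$ are disjoint, that $(4+2Rd_1)L\delta\leq\zeta/2$, and that
\begin{align*}
|\nabla_x\rE-g_j|\leq\frac{\omega}{2d_1}\qquad\text{on }B(x_0,\delta)\times U_j.
\end{align*}
By \eqref{eq:usc}, there are $r\in(0,\delta]$ and $\delta'\in(0,\delta_0]$ with $M_{\delta'}(x)\subseteq\bigcup_jU_j$ for all $x\in B:=B(x_0,r)$. Define
\begin{align*}
F_{n,j}(x):=\frac1\beta\log\int_{U_j}e^{\beta\rE(x,y)}\diff\nu_n(y),\qquad
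\Phi_n^j(x):=\begin{cases}F_{n,j}(x)-F_{n,0}(x),&0\leq j\leq k,\\A_j\cdot(x-x_0),&k<j\leq d_1,\end{cases}
\end{align*}
and $\Phi_n:=(\Phi^1_n,\dots,\Phi^{d_1}_n)$. The gradient of $F_{n,j}$ is an average of $\nabla_x\rE(x,\cdot)$ over $U_j$. Hence $\|\nabla\Phi_n-A\|\leq\omega$ on $B$, whatever the fine structure of $\nu_n$. Consequently,
\begin{align}\label{eq:bilip}
\omega|x-x'|\leq|\Phi_n(x)-\Phi_n(x')|\leq\Lambda|x-x'|\qquad\text{for }x,x'\in B.
\end{align}
If $|\xi-\Phi_n(x_0)|\leq\omega r/2$, then $x\mapsto x+A^{-1}(\xi-\Phi_n(x))$ is a contraction of $B(x_0,r/2)$ into itself, and its fixed point is mapped to $\xi$. By \ref{G2}, we have $F_{n,j}(x_0)\to\bE(x_0)$ for each $j$, so $\Phi_n(x_0)\to0$. Thus there is $s>0$ such that, for large $n$,
\begin{align}\label{eq:cube}
[-s,s]^{d_1}\subseteq\Phi_n(B(x_0,r/2)).
\end{align}
The relative masses of the balls $U_j$ under $\pi_{n,x}$ are
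\begin{align*}
w_j(x):=\frac{e^{\beta\Phi^j_n(x)}}{\sum_{i=0}^ke^{\beta\Phi^i_n(x)}},\qquad0\leq j\leq k.
\end{align*}
Lemma \ref{lem:inner} gives $|\cony_\beta(\nu_n,x)-\sum_jw_j(x)y_j|\leq2\delta$ on $B$ for large $n$. Therefore
\begin{align}\label{eq:fn}
\Big|f_n(x)-\rE\Big(x_0,\sum_jw_j(x)y_j\Big)\Big|\leq3L\delta\qquad\text{for }x\in B.
\end{align}

\step{Step 2: Proof of \ref{L1}.} For nonempty $S\subseteq\{0,\dots,k\}$, let $W_S$ be the set of $x\in B$ with $\{j:w_j(x)\geq\delta\}=S$. These sets cover $B$. Deleting the weights below $\delta$ and renormalizing moves the barycenter by at most $2Rd_1\delta$. By \eqref{eq:fn} and \eqref{eq:effective},
\begin{align}\label{eq:onW}
f_n\geq\rE_\kappa(x_0)-\kappa(|S|-1)-\zeta/2\qquad\text{on }W_S.
\end{align}
On $W_S$ we also have $|\Phi^i_n-\Phi^j_n|\leq\beta^{-1}\log(1/\delta)$ for $i,j\in S$. Thus $\Phi_n(W_S)$ lies in a fixed bounded set, within distance $C/\beta$ of a linear subspace of codimension $|S|-1$. By \eqref{eq:bilip} and a volume comparison, a maximal $\ve$-separated subset of $W_S$ has at most $C\ve^{-d_1}(\ve+1/\beta)^{|S|-1}$ points. The $\ve$-balls around these points cover $W_S$. Now \ref{G3} and \eqref{eq:scale} yield
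\begin{align*}
\mu_n(W_S)\leq\ve^{|S|-1-o(1)}=e^{-\alpha(\kappa(|S|-1)+o(1))}.
\end{align*}
We combine this with \eqref{eq:onW} and sum over $S$ to obtain \ref{L1}.

\step{Step 3: Proof of \ref{L2}.} By \eqref{eq:cube}, some $x_n\in B(x_0,r/2)$ satisfies $\Phi_n(x_n)=(-s,\dots,-s)$. Let $r':=\min\{r/2,s/(2\Lambda)\}$. On $B(x_n,r')$ we have $\Phi^j_n\leq-s/2$ for $j\geq1$, so $w_0\to1$ uniformly there. By \eqref{eq:fn}, we have $f_n\leq\bE(x_0)+\zeta/2$ on this ball for large $n$. Its mass is at least $c(r')$ by \ref{G2}, which proves \ref{L2}.

\step{Step 4: Proof of \ref{L3}.} Consider the points $\xi\in\RR^{d_1}$ with
\begin{align*}
\xi_j=\frac1\beta\log\frac{w^\ast_j}{w^\ast_0}\quad(1\leq j\leq l),\qquad\xi_j\in[-s,-s/2]\cap3\Lambda\ve\,\mathbb Z\quad(l<j\leq d_1).
\end{align*}
For large $n$ there are at least $c\ve^{l-d_1}$ of them, and they lie in the cube \eqref{eq:cube}. By \eqref{eq:bilip}, their preimages are $3\ve$-separated. The $\ve$-balls around the preimages are therefore disjoint subsets of $B$. By \ref{G3}, their total mass is at least $\ve^{l+o(1)}=e^{-\alpha(\kappa l+o(1))}$.

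On each of these balls, $|\beta\Phi^j_n-\beta\xi_j|\leq\Lambda\beta\ve\to0$. Hence, uniformly on their union, $w_j\to w^\ast_j$ for $j\leq l$ and $w_j\to0$ for $l<j\leq k$. By \eqref{eq:fn}, we have $f_n\leq\rE_\kappa(x_0)-\kappa l+\zeta/2$ there for large $n$. This proves \ref{L3}.
\end{proof}

\begin{corollary}[Concentration of the weighted swarm]\label{cor:laplace}
Under the hypotheses of Lemma \ref{lem:laplace}, suppose that $\beta\ve\to0$ or that $\kappa>\kappa_c$. Then
\begin{align*}
\int\dist(x,\argmin\rE_\kappa)\diff\gamma[\mu_n,\nu_n](x)\to0.
\end{align*}
\end{corollary}

\begin{proof}
Put $e_\ast:=\min\rE_\kappa\leq\rE^\ast$. At a minimizer of $\rE_\kappa$ we apply \ref{L3} if $\beta\ve\to0$. If $\kappa>\kappa_c$, we apply \ref{L2} and Lemma \ref{lem:eff} instead. In both cases $I_n(\RR^{d_1})\geq e^{-\alpha(e_\ast+o(1))}$.

Let $O$ be an open neighborhood of $\argmin\rE_\kappa$. By lower semicontinuity, $\rE_\kappa\geq e_\ast+2\zeta$ on the compact set $B_R\setminus O$, for some $\zeta>0$. A finite cover by balls from \ref{L1} gives $I_n(B_R\setminus O)\leq Ce^{-\alpha(e_\ast+\zeta)}$. Outside $B_R$, Lemma \ref{lem:inner} and \ref{A3} give $f_n\geq\rE^\ast+\delta_0/2$ for large $n$. Using \ref{G1}, we conclude that
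\begin{align*}
\int_{O^c}(1+|x|)\diff\gamma[\mu_n,\nu_n]\leq e^{o(\alpha)}\Big(Ce^{-\alpha\zeta}+(1+\alpha)e^{-\alpha\delta_0/2}\Big)\to0.
\end{align*}
Since $O$ is arbitrary, the claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:limit}}\label{sec:limit}

We stop the dynamics when a consensus point becomes large, apply the estimates of Section \ref{sec:lemmas}, and then show that the stopping does not occur. The argument also covers the regime \eqref{eq:super}, which we need in Section \ref{sec:threshold}.

\step{Step 1: Choice of the scale.} We distinguish two cases.
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:regime} holds with $\kappa<\infty$, we take $\ve:=1/(\beta\log\beta)$. Then $\beta\ve\to0$.
\item If \eqref{eq:super} holds, we choose a finite $\kappa'>\kappa_c$ such that \eqref{eq:super} remains true with $\kappa'$ in place of $\kappa_c$, and we take $\ve:=e^{-\kappa'\alpha}$. In this case we read $\kappa'$ for $\kappa$ below. By Lemma \ref{lem:eff}, $\argmin\rE_{\kappa'}=\argmin\bE$.
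\end{enumerate}
Case (b) includes \eqref{eq:regime} with $\kappa=\infty$. In both cases \eqref{eq:scale} holds for large $n$, and $N\geq\ve^{-d_1-\theta'}$ for some $\theta'>0$. In particular, the probability \eqref{eq:fail} with $d=d_1$ tends to zero for every $\eta<\theta'$.

\step{Step 2: The stopped targets.} Put
\begin{align*}
\Gamma_t:=\max\Big\{|m_t|,\ \sup_x|\cony_\beta(\rho^Y_t,x)|\Big\},\qquad\tau:=\inf\{t\geq0:\Gamma_t\geq R+1\}.
\end{align*}
For fixed parameters, the weights $e^{\beta\rE}$ are Lipschitz and bounded above and away from zero. The curves $\rho^X$ and $\rho^Y$ are continuous in the Wasserstein distance $W_2$. Hence $t\mapsto\cony_\beta(\rho^Y_t,\cdot)$ is continuous in the supremum norm, and $m$ and $\Gamma$ are continuous. Thus $\tau$ is a stopping time, which is deterministic if $N=\infty$.

Let $\tilde X^i$ and $\tilde Y^i$ solve \eqref{eq:Z} with the initial data and Brownian motions of $X^i$ and $Y^i$, and with the targets
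\begin{align*}
m_t\mathbf 1_{t<\tau}\qquad\text{and}\qquad\cony_\beta(\rho^Y_t,X^i_t)\mathbf 1_{t<\tau},
\end{align*}
respectively. By pathwise uniqueness, they agree with $X^i$ and $Y^i$ on $[0,\tau]$. Let $\tilde\rho^X_t$ and $\tilde\rho^Y_t$ be their empirical measures, or their laws if $N=\infty$.

\step{Step 3: Proof of \eqref{eq:conc}.} Take the constants $c(r)$ from Lemma \ref{lem:macro}. Let $\mathcal G_{n,k}$ be the set of pairs $(\mu,\nu)$ that satisfy the inequalities in \ref{G1}, those in \ref{G2} for $r=1,\frac12,\dots,\frac1k$, and those in \ref{G3} for $\eta=\frac1k$. For each fixed $k$,
\begin{align}\label{eq:good}
\PP\big((\tilde\rho^X_t,\tilde\rho^Y_t)\in\mathcal G_{n,k}\text{ for all }t\leq T\big)\to1.
\end{align}
Indeed, the targets are bounded, so $\EE\sup_{t\leq T}(|\tilde X^i_t|+|\tilde Y^i_t|)\leq C$, and Markov's inequality gives \ref{G1}. Lemma \ref{lem:macro} gives \ref{G2}. Lemma \ref{lem:equi}, applied to the $\tilde X^i$ with $\eta<\min\{\theta',\frac1k\}$, gives \ref{G3}.

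Choose $k_n\to\infty$ so slowly that \eqref{eq:good} holds with $\mathcal G_n:=\mathcal G_{n,k_n}$. Every sequence $(\mu_n,\nu_n)\in\mathcal G_n$ satisfies \ref{G1}--\ref{G3}. We apply Corollary \ref{cor:laplace} and Lemma \ref{lem:inner} to sequences that nearly attain the suprema below. This gives, for every $\delta\in(0,\delta_0]$,
\begin{align}
\sup_{(\mu,\nu)\in\mathcal G_n}\int\dist(x,\argmin\rE_\kappa)\diff\gamma[\mu,\nu](x)&\to0,\label{eq:unifX}\\
\sup_{(\mu,\nu)\in\mathcal G_n}\ \sup_x\ \dist\big(\cony_\beta(\nu,x),\conv M_\delta(x)\big)&\to0.\label{eq:unifY}
\end{align}
In particular, for large $n$, both $|\conx_{\alpha,\beta}(\mu,\nu)|$ and $\sup_x|\cony_\beta(\nu,x)|$ are at most $R+\frac12$ on $\mathcal G_n$.

Suppose that the event in \eqref{eq:good} occurs and that $\tau\leq T$. Then $(\rho^X_\tau,\rho^Y_\tau)\in\mathcal G_n$, so $\Gamma_\tau\leq R+\frac12$. This contradicts $\Gamma_\tau\geq R+1$. Therefore
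\begin{align}\label{eq:final}
\PP\big(\tau>T\text{ and }(\rho^X_t,\rho^Y_t)\in\mathcal G_n\text{ for all }t\leq T\big)\to1,
\end{align}
and \eqref{eq:conc} follows from \eqref{eq:unifX}.

\step{Step 4: Proof of \eqref{eq:paths}.} If $\argmin\rE_\kappa=\{x_\kappa\}$, then \eqref{eq:conc} gives $\sup_{t\leq T}|m_t-x_\kappa|\to0$ in probability. The Burkholder--Davis--Gundy and Gr\"onwall inequalities, followed by bounded convergence, yield
\begin{align*}
\EE\sup_{t\leq T}|\tilde X^i_t-\hat X^i_t|^2\leq C\int_0^T\EE|m_t\mathbf 1_{t<\tau}-x_\kappa|^2\diff t\to0.
\end{align*}
The law of $\hat X^i_t$ is absolutely continuous for every $t$. For anisotropic noise, each coordinate of $\hat X^i_t-x_\kappa$ is its initial value times an independent positive factor. For isotropic noise, $|\hat X^i_t-x_\kappa|$ is a geometric Brownian motion, so the process stays in the region where its coefficients are smooth and elliptic. Hence $\hat X^i_t\notin\Sigma$ almost surely, by Lemma \ref{lem:eff}.

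Fix $t\leq T$ and a small $\delta>0$. By \eqref{eq:usc}, we have $M_\delta(X^i_t)\subseteq M_{2\delta}(\hat X^i_t)$ with probability tending to one. As $\delta\downarrow0$, the latter set shrinks almost surely to $\{\bar y(\hat X^i_t)\}$. Together with \eqref{eq:unifY} and \eqref{eq:final}, this shows that $\cony_\beta(\rho^Y_t,X^i_t)\to\bar y(\hat X^i_t)$ in probability. As before, we obtain
\begin{align*}
\EE\sup_{t\leq T}|\tilde Y^i_t-\hat Y^i_t|^2\leq C\int_0^T\EE\big|\cony_\beta(\rho^Y_t,X^i_t)\mathbf 1_{t<\tau}-\bar y(\hat X^i_t)\big|^2\diff t\to0.
\end{align*}
Since $\PP(\tau>T)\to1$, the convergence \eqref{eq:paths} holds in probability. If $N=\infty$, then $\tau>T$ for large $n$, and it holds in $L^2$. \qed

\section{Proof of Theorem \ref{thm:threshold} and Corollary \ref{cor:example}}\label{sec:threshold}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Under \eqref{eq:super}, case (b) of Section \ref{sec:limit} gives \eqref{eq:paths} with $x^\ast$ in place of $x_\kappa$. If $2\lambda>\ell\sigma^2$, then $\hat X^i_T\to x^\ast$ in $L^2$ as $T\to\infty$, by \eqref{eq:decay}. By \eqref{eq:usc}, it follows that $\dist(\bar y(\hat X^i_T),M(x^\ast))\to0$ in probability. This proves (i).

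If $\kappa<\kappa_c$, Lemma \ref{lem:eff} shows that $\argmin\rE_\kappa$ is a compact subset of $\Sigma$. If $x^\ast\notin\Sigma$, this set has positive distance from $x^\ast$, and (ii) follows from \eqref{eq:conc}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:example}]
Write $u=\tanh x$. The cost is smooth with bounded derivatives. It is strictly convex in $s\in[-1,1]$, and $s(y)=\pm1$ only at $y=\pm1$. Hence $M(x)=\{\operatorname{sign}x\}$ for $x\neq0$, $M(0)=\{-1,1\}$, and
\begin{align*}
\bE=(1-u)^2+|u|+1,\qquad\bE-\rE=(|u|-us)+(1-s^2).
\end{align*}
The unique minimizer of $\bE$ is given by $u=\frac12$, that is, $x^\ast=\frac12\log3$, and $\rE^\ast=\frac74$. This point also minimizes $\rE(\cdot,1)$, so $(x^\ast,1)$ is a global saddle point. We have $\partial_x\rE(0,\pm1)=-2\pm1$. This gives \ref{A4}, and it shows that $\bE$ is strictly decreasing near $0$.

Take $\delta_0=\frac1{20}$. On $M_{\delta_0}(x)$ we have $s^2\geq1-\delta_0$, so these sets are uniformly bounded. If $|u|\geq\frac12$, then $M_{\delta_0}(x)$ lies in the interval $\{y:s(y)\operatorname{sign}x\geq\sqrt{1-\delta_0}\}$, on which $\rE\geq\bE-2\delta_0$. Since $\liminf_{|x|\to\infty}\bE=2>\frac74+3\delta_0$, Assumptions \ref{A2} and \ref{A3} hold for large $R$. Gaussian initial laws satisfy \ref{A5} for every $R$.

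Since $\rE(0,y)=1+s(y)^2$, we find $\rE_\kappa(0)=\min\{2,1+\kappa\}$. Therefore $\kappa_c=\frac34$, and $x_\kappa=0$ for $\kappa<\frac34$. In this case $\EE\hat X^1_t=0$, so $\EE|\hat X^1_t-x^\ast|^2\geq|x^\ast|^2$ for all $t$. The $L^2$ convergence in \eqref{eq:paths} gives the stated lower bound.

Finally, consider a small $C^2_b$ perturbation. Assumptions \ref{A1}--\ref{A3} persist by Lemma \ref{lem:generic}, and all best responses stay near $\pm1$. The unperturbed cost satisfies $\partial_y\rE(x,\pm1)=0$ and $\partial_y^2\rE(x,\pm1)=-(2\pm u)\leq-1$. Hence the perturbed cost has exactly one local maximizer $y_\pm(x)$ near each of $\pm1$. The difference of the two local maximal values is $C^1_b$-close to $2\tanh x$. It thus has exactly one zero, which is simple and close to $0$. This zero is the only tie point, and \ref{A4} holds. At the tie point, $\rE_0$ is close to $1$ and $\bE$ is close to $2$. Elsewhere $\rE_0=\bE\geq\rE^\ast$, and $\rE^\ast$ is close to $\frac74$. The last claim follows.
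\end{proof}

\begin{remark}\label{rem:N}
For $d_1=1$, the exponent $d_1$ in \eqref{eq:regime} cannot be lowered. Take the cost \eqref{eq:example} with $\alpha=\beta$, $N\to\infty$ and $N/\beta\to0$. At time zero the $X$-particles are independent of the $Y$-particles. The layer $W_{\{0,1\}}$ in the proof of Lemma \ref{lem:laplace} has length $O(1/\beta)$, so with probability tending to one it contains no particle. The sets $W_S$ with $|S|=1$ have mass at most one, and therefore \ref{L1} holds with $\bE$ in place of $\rE_\kappa$. The proof of \ref{L2} does not use \ref{G3}. The proof of Corollary \ref{cor:laplace} now gives $m_0\to x^\ast$ in probability. For the mean-field dynamics at the same temperatures, $m_0\to0$.
\end{remark}

\section{Proof of Theorem \ref{thm:repair}}\label{sec:repair}

The coefficients of the modified system are locally Lipschitz. They grow at most linearly, because each consensus point is a convex combination of particles. Hence the system has a unique strong solution. In this section $\gamma[\mu,\nu]$ is proportional to $e^{-\alpha F_\beta(\nu,\cdot)}\mu$.

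\step{Step 1: The deterministic estimate.} Let $(\mu_n,\nu_n)$ satisfy \ref{G1} and \ref{G2}. By Lemma \ref{lem:inner}, $F_\beta(\nu_n,\cdot)\to\bE$ uniformly. Fix $r>0$. By \ref{A2} and the uniqueness of $x^\ast$, there is $\zeta>0$ such that $\bE\geq\rE^\ast+2\zeta$ outside $B(x^\ast,r)$. On $B(x^\ast,\zeta/L)$ we have $\bE\leq\rE^\ast+\zeta$. Therefore
\begin{align*}
\int_{B(x^\ast,r)^c}(1+|x|)\diff\gamma[\mu_n,\nu_n]\leq\frac{1+\alpha}{c(\zeta/L)}\,e^{-\alpha(\zeta-o(1))}\to0.
\end{align*}
It follows that $\int|x-x^\ast|\diff\gamma[\mu_n,\nu_n]\to0$.

\step{Step 2: The particle system.} We repeat Steps 2 and 3 of Section \ref{sec:limit}, with \ref{G3} omitted from the definition of $\mathcal G_{n,k}$ and with Step 1 above in place of Corollary \ref{cor:laplace}. Now \eqref{eq:good} requires only $\alpha,\beta,N\to\infty$. We obtain \eqref{eq:final}, and $\sup_{t\leq T}|m_t-x^\ast|\to0$ in probability. The convergence of $X^i$ follows from the first estimate in Step 4 of that section.

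On the event in \eqref{eq:final}, Lemma \ref{lem:inner} gives, uniformly in $t\leq T$,
\begin{align*}
\rE(m_t,Y^{\mathrm{best}}_t)\geq F_\beta(\rho^Y_t,m_t)\geq\bE(m_t)-o(1).
\end{align*}
By \eqref{eq:usc}, for every $\delta>0$ we thus have $Y^{\mathrm{best}}_t\in M_\delta(x^\ast)$ for all $t\leq T$, with probability tending to one. These compact sets decrease to $M(x^\ast)$ as $\delta\downarrow0$, which completes the proof. \qed

\appendix
\section{Auxiliary Results}

The second part of the following lemma is an instance of multijet transversality \cite{GG}. We include a direct proof.

\begin{lemma}[Stability and genericity of the assumptions]\label{lem:generic}
Let $\rE$ satisfy \ref{A1}--\ref{A3}.
\begin{enumerate}[label=(\roman*)]
\item Every Lipschitz cost $\rE'$ with $\|\rE'-\rE\|_\infty\leq\delta_0/4$ satisfies \ref{A1}--\ref{A3}, with the same $R$ and with $\delta_0/2$ in place of $\delta_0$.
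\item If $\rE\in C^2$, then $\rE_P:=\rE+e^{-|x|^2-|y|^2}P$ satisfies \ref{A4} for Lebesgue almost every polynomial $P(x,y)$ of degree at most $2d_1+3$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the $\delta_0/2$-optimal responses for $\rE'$ belong to $M_{\delta_0}(x)$, and the min-max value changes by at most $\delta_0/4$. The claim follows.

For (ii), suppose that \ref{A4} fails for $\rE_P$ at $x$, and take a minimal affinely dependent subfamily. We obtain $1\leq k\leq d_1+1$, distinct points $y_0,\dots,y_k$, and real numbers $c_1,\dots,c_k$ with sum one, such that
\begin{gather*}
\nabla_y\rE_P(x,y_j)=0\quad(0\leq j\leq k),\qquad\rE_P(x,y_j)=\rE_P(x,y_0)\quad(1\leq j\leq k),\\
\nabla_x\rE_P(x,y_0)=\sum_{j=1}^kc_j\nabla_x\rE_P(x,y_j).
\end{gather*}
These are $(k+1)d_2+k+d_1$ equations of class $C^1$. The unknowns $(x,y_0,\dots,y_k,c)$ have $d_1+(k+1)d_2+k-1$ degrees of freedom, which is one fewer.

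The values and gradients of $P$ at the distinct points $z_j=(x,y_j)$ can be prescribed arbitrarily. To see this, use the polynomials $\sum_ia_i(z)\prod_{j\neq i}|z-z_j|^2$ with affine $a_i$, whose degree is at most $2k+1\leq2d_1+3$. The derivative of the system with respect to $P$ is therefore onto. Consequently, its solutions $(P,x,y_0,\dots,y_k,c)$ form a $C^1$ manifold whose dimension is one less than that of the space of polynomials. The projection of this manifold to the space of polynomials is a null set. Taking the union over $k$ completes the proof.
\end{proof}

\end{document}
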